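\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Condition}{Condition}
\newtheorem{Definition}{Definition}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\rb}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Rk}{\mathcal R}
\newcommand{\Rtr}{\mathcal R_{\mathrm{tr}}}
\newcommand{\cut}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}}
\DeclareMathOperator{\sign}{sign}

\title{Extrapolation with Discrete Outcomes\\ in Generalized Engression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the prediction of a discrete or mixed-type outcome outside the training support of the covariates, a problem that Shen, Guo and Bach left open for generalized engression models. Existing guarantees for unknown pre-additive noise invert the generator, which a discrete link makes impossible. We prove a transfer inequality that needs no inversion and holds for outcomes of any type. If the noise is strongly log-concave and log-smooth, the total variation error at any fixed distance from the training support is at most $\Delta^{1-o(1)}$. Here $\Delta$ is the training error plus the latent variance that the outcome leaves unexplained under the true and the fitted model. The generator, the noise law and the latent dimension are unknown, and the constants are polynomial in the dimension. We also characterize the log-smooth noise laws for which extrapolation is stable. For $k$ informative binary labels, exact extrapolation can fail however large $k$ is, but the minimax error for the joint law of all the labels is $k^{-1+o(1)}$, and polynomially many observations attain it. For the energy score we obtain an extrapolation bound that is uniform in $k$.
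\end{abstract}

\section{Introduction}

Data say nothing about covariate values that were never observed, unless a model ties those values to the observed ones. \citet{SM} found such a tie in the noise. In the pre-additive model $Y=g(X+\xi)$, the noise carries the argument of $g$ beyond the training support, and if $g$ is strictly monotone, the conditional distribution of $Y$ reveals what happens there. Engression exploits this by fitting the whole distribution.

\citet{SGB} extended engression to binary, categorical, ordinal and ranked outcomes by passing the generator through a link. Their discussion asks whether these generalized engression models (GEMs) can extrapolate with a discrete outcome, and names the prediction of species communities in new environments as an application. There is reason for doubt. For the single label $Y=\sign(X+\xi)$ we have $\P(Y=-1\mid X=x)=\P(\xi<-x)$. The data show one stretch of an unknown distribution function and leave the rest free. More labels do not restore invertibility, since a finite outcome cannot determine a continuous variable.

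This paper answers the question for pre-additive GEMs,
\begin{equation}\label{eq:model}
Z=WX+\xi,\qquad Y=h\big(g(Z,\varepsilon)+\sigma\eta\big),
\end{equation}
where the matrix $W$, the generator $g$ and the law of $\xi$ are unknown. The answer depends on one number, the mean squared error $\delta^2$ with which $Z$ can be recovered from $Y$. For strongly log-concave and log-smooth noise, Theorem~\ref{thm:main} gives
\[
\text{error outside the support}\ \le\ \big(\text{error on the support}+\delta^2_{\rm true}+\delta^2_{\rm fitted}\big)^{1-o(1)},
\]
with both errors measured in total variation. Every quantity on the right refers to the training covariates. The link and the generator enter only through $\delta$, so $g$ need not be monotone, injective or continuous.

For $k$ informative binary labels, $\delta^2=O(1/k)$. The training distribution therefore determines the law of all $2^k$ label patterns in a new environment up to an error $k^{-1+o(1)}$, although the labels locate $Z$ only to within about $k^{-1/2}$. The exponent is optimal: two models can agree exactly on the training support and differ by order $1/k$ just outside it. A larger outcome makes estimation harder, but it makes extrapolation possible.

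Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:theory} states the transfer inequality, characterizes the noise laws that allow extrapolation, and gives the lower and finite-sample bounds for discrete outcomes. Section~\ref{sec:discussion} discusses what remains open. All proofs are in the appendix.

\section{Background}\label{sec:background}

\subsection{Extrapolation with pre-additive noise}

The theory of \citet{SM} concerns strictly monotone generators, mainly in one dimension. It gives population results, finite-sample bounds for quadratic models, and consistency for monotone Lipschitz ones. The monotone model is also a transformation model in the sense of \citet{Horowitz}, and \citet{Pathak} treat a circular version. For multivariate outcomes, \citet{Saengkyongam} identify a shifted latent variable behind an injective generator. \citet{Kugelgen} extrapolate from finitely many environments when the latent law is Gaussian and the generator is a diffeomorphism onto its image. These two identification results start from exact population constraints. \citet{Cen} study discrete tokens, but their perturbation kernel is chosen by the user, and their guarantees rest on conditions on that kernel or on the base model.

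\subsection{Latent variables behind discrete observations}

Identifiability theory for nonlinear latent variable models removes additive observation noise by deconvolution \citep{Khemakhem}. There is no such reduction for Bernoulli observations, for which identifiability can fail \citep{Lopez}. That many binary responses can nearly make up for this is known in item response theory \citep{Douglas,CuiXu}. Those results concern the curves or the latent law of the sampled population.

Our proof borrows two ideas. The law of an auxiliary variable given the observation does not involve an injective generator, as in \citet{Hyvarinen}. Replacing a latent variable by its conditional mean causes only a second-order error, as in regression calibration \citep{Carroll}. The new step joins the resulting local approximations of the noise density with an error that is linear in the misfit.

\section{Pre-additive generalized engression}\label{sec:model}

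\subsection{Model and resolution}

In \eqref{eq:model}, $X\in\rb^d$, the noises $\xi\in\rb^q$, $\varepsilon\sim\mathcal N(0,I_m)$ and $\eta\sim\mathcal N(0,I_k)$ are independent of each other and of $X$, and $h$ is a link such as the coordinate-wise sign. The matrix $W\in\rb^{q\times d}$ has full row rank, and a linear change of $Z$ makes its rows orthonormal. Only the law of $Y$ given $Z$ will matter. A \emph{model} is therefore a triple $(W,f,K)$, where $WW^\top=I_q$, $f$ is the density of $\xi$, and $K$ is any Markov kernel from $\rb^q$ to a standard Borel space $\mathcal Y$. Its prediction at $x\in\rb^d$ is
\[
P_x=\int K(z,\cdot)\,f(z-Wx)\,dz .
\]
The training covariates $X$ have law $\pi$.

\begin{Definition}[Resolution]
The resolution $\delta$ of a model is given by $\delta^2=\inf_D\E\|Z-D(Y)\|^2$, where $X\sim\pi$, $(Z,Y)$ is drawn from the model, and $D$ ranges over measurable maps.
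\end{Definition}

We compare a true model $(W,f,K)$ with a fitted model $(\tilde W,\tilde f,\tilde K)$ on the same outcome space. A tilde marks the quantities of the fitted model, whose latent dimension $\tilde q$ may differ from $q$. Its resolution can be bounded by simulating $(\tilde Z,\tilde Y)$ and regressing $\tilde Z$ on $\tilde Y$.

\subsection{Training and extrapolation errors}

The training support has to contain an interior part that can be moved slightly.

\begin{Condition}[Covariates]\label{c:x}
We have $\|X\|\le r$, and there are a random vector $X_0\sim\pi_0$ and constants $A,\rho_0>0$ such that $\P(X_0+e\in S)\le A\,\pi(S)$ for all Borel sets $S$ and all $\|e\|\le\rho_0$.
\end{Condition}

This holds for every bounded $X$ with a density bounded below on some ball. If $X$ is uniform on a convex body that contains the ball of radius $r_0$ about the origin, one can take $X_0=(1-\frac1{2d})X$, $A=2$ and $\rho_0=r_0/(2d)$. The training error and the error after a shift $v\in\rb^d$ are
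\[
\Rtr=\E\,\TV(P_X,\tilde P_X),\qquad \Rk(v)=\E\,\TV(P_{X_0+v},\tilde P_{X_0+v}).
\]
If $\|v\|>2r$, the test and training covariates have disjoint supports. When $X_0$ is uniform on a convex body, finitely many shifts control any test law with a bounded density and compact support.

\begin{Condition}[Log-smooth noise]\label{c:f}
The densities are $f=e^{-V}$ and $\tilde f=e^{-\tilde V}$, where $V$ and $\tilde V$ are finite, twice continuously differentiable, and have Hessians of operator norm at most $L$.
\end{Condition}

If both densities were Gaussian, predictions would be analytic in $x$, and agreement on a ball would propagate for that reason alone. Condition~\ref{c:f} allows no such argument.

\section{Extrapolation theory}\label{sec:theory}

We first treat an arbitrary outcome (Sections~\ref{sec:transfer} and~\ref{sec:noise}) and then specialize to discrete ones (Sections~\ref{sec:discrete} and~\ref{sec:finite}).

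\subsection{Transfer inequality for outcomes of any type}\label{sec:transfer}

\begin{Theorem}[Transfer inequality]\label{thm:main}
Suppose that Conditions~\ref{c:x} and~\ref{c:f} hold and that $\nabla^2V\succeq\lambda I_q$ for some $\lambda>0$. If $\Rtr+\delta^2+\tilde\delta^2\le\Delta$ with $\Delta\in(0,1]$, then for every $v\in\rb^d$,
\[
\Rk(v)\le\Gamma\,\Delta\,\log^{3/2}(e/\Delta)\,\exp\Big(\|v\|\sqrt{2L\log(1/\Delta)}\Big),
\]
where $\Gamma$ is bounded by a universal polynomial in $d,r,A,1/\rho_0,L,1/\lambda$ and $\|v\|$.
\end{Theorem}

The fitted noise need not be log-concave, and nothing depends on the size of $\mathcal Y$. The exponential factor is needed even if $Z$ is observed and $f$ is known. Take $d=q=1$, $W=1$, $\xi\sim\mathcal N(0,1/L)$, $Y=(Z,0)$ and $\tilde Y=(Z,\mathbf 1\{Z>t\})$. Then $\delta=\tilde\delta=0$ and $\Rtr\le\Delta=\P(\xi>t-r)$. For fixed $v>2r$ and large $t$, the Gaussian tail formula gives
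\[
\Rk(v)\ge\P(\xi>t+r-v)\ge c\,\Delta\exp\big((v-2r)\sqrt{2L\log(1/\Delta)}\big).
\]
Thus the constant $2L$ cannot be lowered.

The idea of the proof is as follows. As a function of $x$, the likelihood of an outcome $y$ is nearly proportional to $f(\zeta(y)-Wx)$, where $\zeta(y)=\E[Z\mid Y=y]$. Each outcome therefore shows one patch of the noise density, at an unknown position and scale. Outcomes from nearby latent values show overlapping patches, and the curvature of $V$ forces them to fit together in only one way. The likelihood of $y$ at a distant covariate value lies on a patch that other outcomes show at the training covariates, and a chain of overlaps leads to it.

\subsection{Noise laws that allow extrapolation}\label{sec:noise}

Log-concavity serves only to tell the patches apart. The exact requirement is the following.

\begin{Definition}[Repeated patch]
A density $f$ has a repeated patch if there are $u\ne0$ and $c>0$ such that $f(z+u)=cf(z)$ for all $z$ in some open ball.
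\end{Definition}

\begin{Theorem}[Characterization]\label{thm:char}
Fix $L$ and a density $f$ as in Condition~\ref{c:f}. The following are equivalent.

\smallskip\noindent(i) The density $f$ has no repeated patch.

\smallskip\noindent(ii) For all covariates satisfying Condition~\ref{c:x}, every $v$ and every $\tau>0$, there is $\Delta>0$ with the following property. On any outcome space, any two models that satisfy Condition~\ref{c:f}, have true noise density $f$, and have $\Rtr+\delta^2+\tilde\delta^2\le\Delta$ satisfy $\Rk(v)\le\tau$.
\end{Theorem}

A strictly log-concave density has no repeated patch. Neither has a real-analytic one, because no density satisfies $f(\cdot+u)=cf$ everywhere. The theorem thus covers heavy-tailed and multimodal noise, such as Student's $t$ and finite Gaussian location mixtures. An exactly exponential tail is a repeated patch.

\subsection{Discrete outcomes}\label{sec:discrete}

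Write $\theta=(Z,\varepsilon)\in\rb^{\bar q}$ with $\bar q=q+m$. Under the sign link, the labels $Y_1,\dots,Y_k$ are independent given $\theta$, with response curves $p_j(\theta)=\P(Y_j=1\mid\theta)=\Phi(g_j(\theta)/\sigma)$. We ask that different latent values give different communities on average.

\begin{Condition}[Informative labels]\label{c:k}
The labels are independent given $\theta$, and:
\begin{enumerate}
\item $\lambda I_q\preceq\nabla^2V\preceq LI_q$ and $\|\nabla V(0)\|\le1$;
\item every $p_j$ is $\Lambda$-Lipschitz;
\item $k^{-1}\sum_j(p_j(\theta)-p_j(\theta'))^2\ge\kappa\min\{\|\theta-\theta'\|^2,1\}$ whenever $\|\theta\|,\|\theta'\|\le\log k$ and $\|\theta-\theta'\|\ge k^{-1/2}$.
\end{enumerate}
\end{Condition}

Let $\mathcal M_k$ be the class of these models. In this section and the next, the dimensions $d,q,m$, the positive constants of Conditions~\ref{c:x} and~\ref{c:k}, and the shift $v$ are fixed. Constants $c,C$ may depend on them, but not on $k$, on the sample size $n$ or on the subset size $s$ below.

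\begin{Lemma}\label{lem:res}
Let $\|X\|\le r$ and $2\le s\le k$, and let $J$ be an independent uniformly random subset of $\{1,\dots,k\}$ of size $s$. For every model in $\mathcal M_k$, the outcome $(J,Y_J)$ has $\delta^2\le C/s$. In particular, $Y$ has $\delta^2\le C/k$.
\end{Lemma}

Adding information to an outcome can only lower $\delta$. The bound $C/k$ therefore holds for any outcome from which $k$ informative labels can be read. Table~\ref{tab:links} lists labels for each link; they are independent given $\theta$ because they involve different coordinates of $\eta$. In each case, two such models that agree on the training support have $\Rk(v)\le k^{-1+o(1)}$ for the full outcome, by Theorem~\ref{thm:main}.

\begin{table}[ht]
\centering
\caption{Binary labels by data type. If they satisfy Condition~\ref{c:k}, then $\delta^2\le C/k$.}\label{tab:links}
\smallskip
\begin{tabular}{@{}ll@{}}
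\toprule
data type & label $j$\\
\midrule
$k$ binary variables & variable $j$\\
$k$ ordinal variables & whether variable $j$ exceeds a fixed level\\
$k$ categorical variables & whether variable $j$ lies in a fixed set of classes\\
ranking of $2k$ items & whether item $2j-1$ precedes item $2j$\\
mixed & any of the above, block by block\\
\bottomrule
\end{tabular}
\end{table}

The error of order $1/k$ cannot be removed, even if $W$ and $f$ are known.

\begin{Theorem}[Lower bound]\label{thm:lower}
There are constants $\lambda,L,\Lambda,\kappa$, depending only on $\bar q$, such that for all large $k$ the class $\mathcal M_k$ contains two models with the same $W$ and $f$ and the following properties.

\smallskip\noindent(i) $P_x=\tilde P_x$ whenever $|x_1|\le1$.

\smallskip\noindent(ii) For every compact $S\subset\{x:x_1<-1\}$ there is $c_S>0$ such that $\TV(P_x,\tilde P_x)\ge c_S/k$ for all $x\in S$ and all large $k$.
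\end{Theorem}

With Lemma~\ref{lem:res}, this also shows that the exponent $2$ of the resolutions in Theorem~\ref{thm:main} is optimal.

\subsection{Finite-sample guarantees}\label{sec:finite}

Let $(X_i,Y_i)$, $i\le n$, be an i.i.d.\ sample from a model in a class $\mathcal M\subseteq\mathcal M_k$, for example a class of networks. Let $\hat P$ be a measurable estimator that minimizes the average score on the sample over $\mathcal M$, to within $1/n$. Write $P_x^J$ for the law of the labels in $J$, with $J$ as in Lemma~\ref{lem:res}. We consider the energy score used by GEMs and the logarithmic score of $s$ labels,
\[
\mathrm{ES}(P_x,y)=\E\|\hat Y-y\|-\tfrac12\E\|\hat Y-\hat Y'\|,\qquad \mathrm{LS}_s(P_x,y)=-\E_J\log P^J_x(y_J),
\]
where $\hat Y,\hat Y'$ are independent draws from $P_x$. Minimizing $\mathrm{LS}_k$ is maximum likelihood.

\begin{Theorem}[Finite-sample extrapolation]\label{thm:finite}
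Suppose that Condition~\ref{c:x} holds, and let $2\le s\le k$. Assume either that (i) the score is $\mathrm{ES}$ and $n\ge e^{(2d+4)s}$, or that (ii) the score is $\mathrm{LS}_s$ and $n\ge s^{4\bar q+3}$. Then, for every $\alpha\in(0,1)$,
\[
\E\,\TV\big(P^J_{X_0+v},\hat P^J_{X_0+v}\big)\le C_\alpha\,s^{-1+\alpha},
\]
where the expectation is over the sample, $J$ and $X_0$.
\end{Theorem}

Marginalization does not increase total variation. Averaged over the labels, occurrence and co-occurrence probabilities are thus extrapolated with error $O((1/k+1/\log n)^{1-\alpha})$ by the energy score. The logarithmic score, with a suitable $s$, gives $O((1/k+n^{-1/(4\bar q+3)})^{1-\alpha})$.

For the whole joint law, the upper and lower bounds match. Let $X$ be uniform on the unit ball, let $v_1<-2$, and take the constants of Theorem~\ref{thm:lower}. Its two models generate the same data, so every estimator has error at least $c/k$ under one of them. Together with case (ii) for $s=k$, this gives
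\[
\inf_{\hat P}\ \sup_{\mathcal M_k}\ \E\,\TV(P_{X_0+v},\hat P_{X_0+v})=k^{-1+o(1)}\qquad\text{uniformly in } n\ge k^{4\bar q+3}.
\]

\section{Discussion}\label{sec:discussion}

Pre-additive GEMs can extrapolate with discrete outcomes. The price of discreteness is the latent variance that the outcome leaves unexplained, and up to subpolynomial factors it is simply added to the training error. This has two consequences for practice. Labels of no direct interest are worth modeling, because they lower $\delta$ and so improve the guarantee for every other label. The resolution of the fitted model should also be monitored or penalized, since Theorem~\ref{thm:main} uses it and a proper score does not measure it.

The results have limits. The pre-additive structure is an assumption, and Condition~\ref{c:f} excludes bounded noise. Theorem~\ref{thm:finite} concerns approximate global minimizers, not the iterates of a gradient method, and its sample sizes are not optimized. We do not know whether the energy score alone attains the polynomial sample size of the logarithmic score.

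\appendix
\section{Proofs}

\subsection{Preliminaries}

Conditions~\ref{c:x} and~\ref{c:f} are in force in this subsection and the next. Note that $\pi_0\le A\pi$, so $\|X_0\|\le r$. We write $a\lesssim b$ if $a$ is at most $b$ times a universal polynomial in $d,r,A,1/\rho_0,L,\|v\|$. The truncated norm $\cut{t}=\min\{\|t\|,1\}$ is subadditive. Put
\[
G=L(2r+\|v\|),\qquad H=2L+L^2r^2,\qquad \rho_1=\min\{\rho_0,(1+2G+H)^{-1}\},
\]
\[
\Psi(a)=\inf_{t>1}a^{1-1/t}e^{(t-1)L\|v\|^2/2},\qquad a\ge0 .
\]
The function $\Psi$ is nondecreasing and concave with $\Psi(0)=0$. Hence it is subadditive, and $\Psi(ca)\le c\Psi(a)$ for $c\ge1$. The choice $t=1+\{2\log(1/a)/(L\|v\|^2)\}^{1/2}$, or a limit in the degenerate cases, gives
\begin{equation}\label{eq:psi}
\Psi(a)\le a\exp\big(\|v\|\sqrt{2L\log(1/a)}\big),\qquad 0<a\le1 .
\end{equation}
Let $F(z)=\int f(z-Wx)\pi(dx)$ be the training density of $Z$, and let $w(x,z)=f(z-Wx)/F(z)$ for all $x\in\rb^d$. The next two lemmas apply to both models. Part (a) of the first is a shift inequality of the kind studied by \citet{Bobkov}.

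\begin{Lemma}\label{lem:noise}
(a) If $\phi$ takes values in $[0,1]$ and $\|u\|\le\|v\|$, then $\E\phi(\xi+u)\le\Psi(\E\phi(\xi))$.

\noindent(b) For $\|x\|\le r+\|v\|$, we have $\|\nabla_z\log w(x,z)\|\le G$, and the Hessians of $\log w(x,\cdot)$ and $\log F$ have norm at most $H$. The same holds with $\pi_0$ in place of $\pi$.

\noindent(c) If $Z\sim F$, then $\P(\|\nabla\log F(Z)\|>t)\le2^{d/2}e^{-t^2/(4L)}$.
\end{Lemma}

\begin{proof}
(a) Concavity of $V(z)-L\|z\|^2/2$ gives, for $t>1$,
\[
tV(z-u)-(t-1)V(z)\ge V(z-tu)-t(t-1)L\|u\|^2/2 .
\]
Hence $\E\{f(\xi-u)/f(\xi)\}^t\le e^{t(t-1)L\|u\|^2/2}$, and H\"older's inequality gives the claim.

(b) Under the law of $X$ given $Z=z$, we have $\nabla\log F(z)=-\E\nabla V(z-WX)$ and
\[
\nabla^2\log F(z)=-\E\nabla^2V(z-WX)+\mathrm{Cov}(\nabla V(z-WX)).
\]
Since $\nabla V$ is $L$-Lipschitz, the covariance has norm at most $L^2r^2$, and $\|\nabla_z\log w\|\le L(r+\|x\|)$.

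(c) For every $u$, we have $1=\int f(z+u)\,dz\ge e^{-L\|u\|^2/2}\,\E e^{-u\cdot\nabla V(\xi)}$. Multiplying by $e^{L\|u\|^2/2}$ and averaging over $u\sim\mathcal N(0,I_q/(2L))$ gives $\E e^{\|\nabla V(\xi)\|^2/(4L)}\le2^{q/2}$. Since $\nabla\log F(Z)=-\E[\nabla V(\xi)\mid Z]$, the inequalities of Jensen and Markov finish the proof.
\end{proof}

Let $P=\int P_x\,\pi(dx)$ and suppose $\delta<\infty$. Fix a version of the training law of $Z$ given $Y=y$ that has a finite second moment for every $y$. Let $\zeta(y)$ be its mean and $\Sigma(y)$ the trace of its covariance, so that $\int\Sigma\,dP=\delta^2$. For every $x$,
\[
P_x(dy)=p(x\mid y)P(dy),\qquad p(x\mid y)=\E[w(x,Z)\mid Y=y].
\]

\begin{Lemma}\label{lem:plug}
For all $y$, all $\|x\|\le r+\|v\|$ and all $\rho\le\rho_1$,
\begin{gather}
p(x\mid y)\ge w(x,\zeta(y))\,e^{-H\Sigma(y)/2},\label{eq:low}\\
\E\big[w(x,Z)\mathbf 1\{\|Z-\zeta(y)\|\le\rho\}\mid Y=y\big]\le w(x,\zeta(y))\,e^{(G^2+H)\Sigma(y)}.\label{eq:up}
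\end{gather}
Moreover, $\int|p(x\mid y)-w(x,\zeta(y))|\,\pi(dx)\le\min\{2,H\Sigma(y)\}$.
\end{Lemma}

\begin{proof}
Put $u=Z-\zeta(y)$, $a=\nabla_z\log w(x,\zeta(y))$ and $t=\log w(x,Z)-\log w(x,\zeta(y))$. Then $|t|\le G\|u\|$ and $|t-a\cdot u|\le H\|u\|^2/2$, and $u$ has conditional mean zero. Jensen's inequality gives \eqref{eq:low}. If $\|u\|\le\rho$, then $|t|\le1$ and
\[
e^t\le1+t+t^2\le1+a\cdot u+(G^2+H)\|u\|^2 .
\]
The right side is positive for every $u$, because $\|a\|\le G$. Taking expectations gives \eqref{eq:up}. Finally, $p(\cdot\mid y)$ and $w(\cdot,\zeta(y))$ are probability densities with respect to $\pi$. Their $L^1$ distance is $2\int(w-p)_+\,d\pi$, which is bounded by \eqref{eq:low}.
\end{proof}

\subsection{A general transfer bound}

Theorems~\ref{thm:main} and~\ref{thm:char} rest on the following proposition.

\begin{Proposition}\label{prop}
Suppose that $\Rtr+\delta^2+\tilde\delta^2\le\Delta$. Let $\rho\in(0,\rho_1]$ and $R\in(0,\infty]$, and let $U$ be uniform on the ball of radius $\rho/2$ in $\rb^q$. Suppose that $\gamma\in(0,1]$ satisfies
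\begin{equation}\label{eq:sep}
\E\cut{V(a+U)-V(a'+U)-V(a)+V(a')}\ge\gamma\cut{a-a'}\qquad\text{for all }\|a\|,\|a'\|\le R.
\end{equation}
Then, with $B=\Delta/\rho^2+2^{d/2}e^{-1/(4L\rho^2)}+\P(\|\xi\|>R-2r-2)$,
\[
\Rk(v)\lesssim\frac{\Psi(\Delta)}{\rho\gamma}+\frac{\Psi(B)}{\rho}.
\]
\end{Proposition}

\begin{proof}
The object to control is the log-ratio of the two approximate likelihoods,
\[
\ell_y(x)=\log\frac{w(x,\zeta(y))}{\tilde w(x,\tilde\zeta(y))}=\tilde V(\tilde\zeta(y)-\tilde Wx)-V(\zeta(y)-Wx)+c(y),\qquad x\in\rb^d .
\]

\step{Step 1: the log-ratio is small on the training support.}
Let $M(y)=\int|w(x,\zeta(y))-\tilde w(x,\tilde\zeta(y))|\,\pi(dx)$. The two training laws of $(X,Y)$ are at total variation distance $\Rtr$, and $\TV(P,\tilde P)\le\Rtr$. The triangle inequality therefore gives $\iint|p-\tilde p|\,d\pi\,d\tilde P\le4\Rtr$. By Lemma~\ref{lem:plug},
\begin{equation}\label{eq:M}
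\int M\,d\tilde P\le(H\delta^2+2\Rtr)+4\Rtr+H\tilde\delta^2\lesssim\Delta .
\end{equation}
Since $\cut t\le2|e^t-1|$ for real $t$,
\begin{equation}\label{eq:ell}
\int\cut{\ell_y(x)}\,\tilde w(x,\tilde\zeta(y))\,\pi(dx)\le2M(y).
\end{equation}

\step{Step 2: it stays small under small displacements.}
Call $(z,y)\in\rb^{\tilde q}\times\mathcal Y$ \emph{good} if
\[
\|\tilde\zeta(y)-z\|\le\rho/4,\qquad\|\nabla\log\tilde F(z)\|\le1/\rho,\qquad\|\zeta(y)\|\le R-r-1,
\]
and \emph{bad} otherwise. Under the training law of the fitted model, the first requirement fails with probability at most $16\tilde\delta^2/\rho^2$. The second is covered by Lemma~\ref{lem:noise}(c). The third fails with probability at most $\Rtr+\delta^2+\P(\|\xi\|>R-2r-2)$, as one sees by passing to the true model, where $\P(\|Z-\zeta(Y)\|>1)\le\delta^2$. So a pair is bad with probability at most $16B$.

Let $\tilde F_0$ be the density of $Z_0=\tilde WX_0+\tilde\xi$, where $\tilde\xi\sim\tilde f$ is independent of $X_0$. Let $\nu_z(dx)=\tilde f(z-\tilde Wx)\pi_0(dx)/\tilde F_0(z)$ be the law of $X_0$ given $Z_0=z$. Define
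\[
\phi(z,y)=\mathbf 1\{(z,y)\text{ is good}\}\,\sup_{\|e\|\le\rho}\int\cut{\ell_y(x+e)}\,\nu_z(dx).
\]
The integral is continuous in $e$, so $\phi$ is measurable. For a good pair and $z'=z+\tilde We$, Condition~\ref{c:x} gives
\[
\tilde F_0(z)\int\cut{\ell_y(x+e)}\,\nu_z(dx)\le A\,\tilde F(z')\int\cut{\ell_y(x)}\,\tilde w(x,z')\,\pi(dx).
\]
By Lemma~\ref{lem:noise}(b), $\tilde F(z')\le\exp(1+H\rho^2/2)\tilde F(z)$ and $\tilde w(x,z')\le\exp(2G\rho)\tilde w(x,\tilde\zeta(y))$. Both exponents are at most $2$. With \eqref{eq:ell}, this gives $\tilde F_0(z)\phi(z,y)\lesssim\tilde F(z)M(y)$. We integrate against $\tilde K(z,dy)\,dz$ and use \eqref{eq:M}. For $Y_0\sim\tilde K(Z_0,\cdot)$ we obtain the first of the bounds
\begin{equation}\label{eq:start}
\E\phi(Z_0,Y_0)\lesssim\Delta,\qquad\P\{(Z_0,Y_0)\text{ is bad}\}\lesssim B;
\end{equation}
the second follows from $\pi_0\le A\pi$.

\step{Step 3: joining the patches.}
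Let $N=1+\lceil4\|v\|/\rho\rceil\lesssim1/\rho$ and $v_i=iv/N$. Fix $z_0$, put $z_i=z_0+\tilde Wv_i$, and let $y_0,\dots,y_N$ be such that every $(z_i,y_i)$ is good. Write $\phi_i=\phi(z_i,y_i)$. We claim that
\begin{equation}\label{eq:chain}
\int\cut{\ell_{y_N}(x+v)}\,\nu_{z_0}(dx)\lesssim\frac1\gamma\sum_{i=0}^N\phi_i .
\end{equation}
Put $u_i=\tilde W^\top(\tilde\zeta(y_i)-z_i)$, so that $\|u_i\|\le\rho/4$, and put $b_i=\zeta(y_i)-W(v_i+u_i)$. Then
\[
\ell_{y_i}(x+v_i+u_i)=\tilde V(z_0-\tilde Wx)-V(b_i-Wx)+c(y_i).
\]
The first term on the right does not depend on $i$. The fitted noise therefore cancels in
\begin{align*}
D_i(x)&=\ell_{y_i}(x+v_i+u_i)-\ell_{y_{i-1}}(x+v_{i-1}+u_{i-1})\\
&=V(b_{i-1}-Wx)-V(b_i-Wx)+c(y_i)-c(y_{i-1}).
\end{align*}
For $\|e\|\le\rho/2$, the two log-ratios in $D_i(x-v_i+e)$ are evaluated at $x$ plus vectors of norm at most $\rho$ that do not depend on $x$. Also $\nu_{z_i}\le\exp(G\rho/4)\nu_{z_{i-1}}\le2\nu_{z_{i-1}}$ by Lemma~\ref{lem:noise}(b). Hence
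\begin{equation}\label{eq:overlap}
\int\cut{D_i(x-v_i+e)}\,\nu_{z_i}(dx)\le\phi_i+2\phi_{i-1}.
\end{equation}
For $\|x\|\le r$, the points $a=b_{i-1}-W(x-v_i)$ and $a'=b_i-W(x-v_i)$ have norm at most $R$, because the pairs are good. For these points, the expression inside the truncation in \eqref{eq:sep} equals $D_i(x-v_i-W^\top U)-D_i(x-v_i)$. We apply \eqref{eq:overlap} with $e=0$ and with $e=-W^\top U$, and average over $U$, to get
\[
\gamma\cut{b_i-b_{i-1}}\le2(\phi_i+2\phi_{i-1}).
\]
The function $D_i$ is Lipschitz on all of $\rb^d$ with constant $L\|b_i-b_{i-1}\|$. So, for $\|x'\|\le r+1$ and $\|x\|\le r$,
\[
\cut{D_i(x')}\le\cut{D_i(x-v_i)}+(1+G+L)\cut{b_i-b_{i-1}} .
\]
Integrating over $x\sim\nu_{z_i}$ shows that $\cut{D_i(x')}\lesssim(\phi_i+\phi_{i-1})/\gamma$ for every such $x'$. Finally,
\[
\ell_{y_N}(x+v)=\ell_{y_0}(x+u_0-u_N)+\sum_{i=1}^ND_i(x-u_N),
\]
and the truncation of the first term on the right has $\nu_{z_0}$-integral at most $\phi_0$. This proves \eqref{eq:chain}.

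\step{Step 4: a random chain.}
Let $Z_i=Z_0+\tilde Wv_i$, and draw $Y_i\sim\tilde K(Z_i,\cdot)$ independently given $(X_0,\tilde\xi)$. Given $X_0$, the pair $(Z_N,Y_N)$ follows the fitted model at $X_0+v$. Given the whole chain, $X_0$ has law $\nu_{Z_0}$. For any $\psi$ with values in $[0,1]$, apply Lemma~\ref{lem:noise}(a) to the function $t\mapsto\E\int\psi(\tilde WX_0+t,y)\tilde K(\tilde WX_0+t,dy)$. This gives
\begin{equation}\label{eq:shift}
\E\psi(Z_i,Y_i)\le\Psi(\E\psi(Z_0,Y_0)).
\end{equation}
We use \eqref{eq:chain} when all pairs are good, and the bound $1$ otherwise. By \eqref{eq:start} and \eqref{eq:shift},
\begin{equation}\label{eq:far}
\E\cut{\ell_{Y_N}(X_0+v)}\lesssim\Psi(\Delta)/(\rho\gamma)+\Psi(B)/\rho .
\end{equation}

\step{Step 5: back to total variation.}
Let $\omega=d(P\wedge\tilde P)/d\tilde P\in[0,1]$ and $\chi=\cut{1-\omega+\Sigma+\tilde\Sigma}$. Then $\int\chi\,d\tilde P\le2\Rtr+\delta^2+\tilde\delta^2$, so $\E\chi(Y_N)\lesssim\Psi(\Delta)$ by \eqref{eq:shift}. For $\|x\|\le r+\|v\|$, let $Q_x\le\tilde P_x$ be the law of $\tilde Y$ at $x$ restricted to the event $\|\tilde Z-\tilde\zeta(\tilde Y)\|\le\rho$. By \eqref{eq:low} for the true model, \eqref{eq:up} for the fitted one, and $P\ge\omega\tilde P$,
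\[
P_x\ge\vartheta_xQ_x,\qquad\vartheta_x(y)=\omega(y)\exp\big\{-|\ell_y(x)|-(G^2+H)(\Sigma(y)+\tilde\Sigma(y))\big\}\le1 .
\]
Thus $\TV(P_x,\tilde P_x)\le1-\int\vartheta_x\,dQ_x$, and $1-\vartheta_x(y)\lesssim\cut{\ell_y(x)}+\chi(y)$. Averaging over $x=X_0+v$ gives
\[
\Rk(v)\lesssim\P\{(Z_N,Y_N)\text{ is bad}\}+\E\cut{\ell_{Y_N}(X_0+v)}+\E\chi(Y_N).
\]
The proposition follows from \eqref{eq:start}, \eqref{eq:shift} and \eqref{eq:far}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For $a\ne a'$, the derivative of $T(u)=V(a+u)-V(a'+u)-V(a)+V(a')$ along the unit vector in the direction $a-a'$ is at least $\lambda\|a-a'\|$. So the set $\{|T|\le\lambda\|a-a'\|t\}$ meets every line in this direction in length at most $2t$. The ball of radius $\rho/2$ contains a double cone over its central section, so its volume is at least $\rho/q$ times the volume of that section. Hence $U$ lies in this set with probability at most $2qt/\rho$. Taking $t=\rho/(4q)$ proves \eqref{eq:sep} with $R=\infty$ and $\gamma=\frac12\min\{1,\lambda\rho/(4q)\}$.

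Choose $\rho=\min\{\rho_1,(4L(d+\log(1/\Delta)))^{-1/2}\}$. Then $B\le2\Delta/\rho^2$ and $1/\rho\lesssim\log^{1/2}(e/\Delta)$. Proposition~\ref{prop} gives $\Rk(v)\lesssim(1+1/\lambda)\rho^{-3}\Psi(\Delta)$, and \eqref{eq:psi} completes the proof.

\subsection{Proof of Theorem~\ref{thm:char}}

Assume (i). We first show that for all $\rho>0$ and $R<\infty$, inequality \eqref{eq:sep} holds with some $\gamma>0$. If not, there are $a_n\ne a_n'$ in the ball of radius $R$ along which its left side is $o(\cut{a_n-a_n'})$. Passing to a subsequence, let $a_n\to a$, $a_n'\to a'$ and $(a_n-a_n')/\|a_n-a_n'\|\to u$. If $a\ne a'$, dominated convergence shows that $V(a+\cdot)-V(a'+\cdot)$ is constant on a ball. If $a=a'$, dividing by $\|a_n-a_n'\|$ shows that $u\cdot\nabla V$ is constant on a ball, so that $V(\cdot+tu)-V$ is constant on a smaller ball for small $t>0$. Both cases contradict (i).

Since $\Psi$ is subadditive and $\Psi(a)\le e^{L\|v\|^2/2}\sqrt a$, the bound of Proposition~\ref{prop} is at most a constant times
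\[
\rho^{-1}e^{-1/(8L\rho^2)}+\rho^{-1}\P(\|\xi\|>R-2r-2)^{1/2}+\big(\rho^{-2}+(\rho\gamma)^{-1}\big)\Delta^{1/2}.
\]
Choosing first $\rho$, then $R$ and then $\Delta$ proves (ii).

Conversely, suppose that $f(z+u)=cf(z)$ on the ball of radius $2r$ about $a$, where we may assume $2r<\|u\|$. Let $d=q$, $W=\tilde W=I_q$ and $\tilde f=f$, and let $X$ be uniform on the ball of radius $r$ about the origin. Let $S$ be the ball of radius $r$ about $a$, let $b=1/(1+c)$, and let $T$ be an independent uniform variable on $(0,1)$. In the true model, set
\[
Y=\begin{cases}(Z,\,bT),&Z\in S,\\(Z-u,\,b+(1-b)T),&Z\in S+u,\\(Z,\,T),&\text{otherwise.}\end{cases}
\]
The fitted model applies $t\mapsto1-t$ to the last coordinate of $Y$. Both outcomes determine $Z$, so $\delta=\tilde\delta=0$. On $S\times(0,1)$, the density of $P_x$ is $f(z-x)/b$ for $t<b$ and $f(z+u-x)/(1-b)$ for $t>b$. Hence $P_x=\tilde P_x$ if and only if $f(z+u-x)=cf(z-x)$ for all $z\in S$. This holds on the training support, so $\Rtr=0$. It cannot hold for all $x$, since $f$ would then be periodic. By continuity it fails on an open set, and so $\Rk(v)>0$ for some $v$.

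\subsection{Proof of Lemma~\ref{lem:res}}

Condition~\ref{c:k} places $V(z)-V(0)$ between $\lambda\|z\|^2/2-\|z\|$ and $L\|z\|^2/2+\|z\|$. Consequently, uniformly over the class and over $\|x\|\le r$,
\begin{equation}\label{eq:tail}
|V(0)|\le C,\qquad\int\|\nabla f\|\le C,\qquad\P(\|\theta\|>t\mid X=x)\le Ce^{-ct^2}.
\end{equation}
Let $\mathcal G$ be the set of points of $s^{-1/2}\mathbb Z^{\bar q}$ of norm at most $\log s$. Put $I_j=\mathbf 1\{Y_j=1\}$, and let $\hat\theta$ minimize $\sum_{j\in J}(I_j-p_j(\cdot))^2$ over $\mathcal G$.

Condition on $\theta$ with $\|\theta\|\le\log s$. Rounding toward zero gives $\theta_0\in\mathcal G$ with $\|\theta-\theta_0\|^2\le\bar q/s$. For another point $\theta'\in\mathcal G$, put $a_j=p_j(\theta')-p_j(\theta_0)$ and $S=\sum_{j\in J}a_j^2$. If $\hat\theta=\theta'$, then $\sum_{j\in J}a_j(I_j-p_j(\theta_0))\ge S/2$, and so
\[
\sum_{j\in J}a_j(I_j-p_j(\theta))\ge S/2-\Lambda\sqrt{\bar qS}\ge S/4-\Lambda^2\bar q .
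\]
Given $J$, the exponential of the left side has mean at most $e^{S/8}$ by Hoeffding's lemma. The event thus has conditional probability at most $Ce^{-S/8}$. By Maclaurin's inequality and $e^{-t/8}\le1-t/16$ on $[0,1]$,
\[
\E_Je^{-S/8}\le\Big(\frac1k\sum_{j=1}^ke^{-a_j^2/8}\Big)^s\le\exp\big(-\kappa s\cut{\theta'-\theta_0}^2/16\big).
\]
The last step uses part 3 of Condition~\ref{c:k}, which applies because $\|\theta'-\theta_0\|\ge s^{-1/2}\ge k^{-1/2}$. Summing over $\theta'$ gives
\[
\E\big[\|\hat\theta-\theta_0\|^2\mid\theta\big]\le\frac Cs\sum_{u\in\mathbb Z^{\bar q}}\|u\|^2e^{-\kappa\|u\|^2/16}+C|\mathcal G|(\log s)^2e^{-\kappa s/16}\le\frac Cs .
\]
On the event $\|\theta\|>\log s$ we have $\|\hat\theta-\theta\|\le2\|\theta\|$, and this event contributes at most $C/s$ by \eqref{eq:tail}. The first $q$ coordinates of $\hat\theta$ are the required decoder.

\subsection{Proof of Theorem~\ref{thm:lower}}

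\step{Step 1: the noise.}
Let $V_1(t)=-\log(5-t)$ on $[-1,2]$, continued on each side by its second-order Taylor polynomial at the endpoint. Then $1/36\le V_1''\le1/9$ and $V_1'(0)=1/5$. The density $f_1\propto e^{-V_1}$ is affine on $[-1,2]$, and $f_1''=(V_1'^2-V_1'')f_1>0$ on $(2,\infty)$. Let $\xi_1\sim f_1$, let the other coordinates of $\xi$ be independent standard Gaussians, and let $W$ select the first $q$ covariates.

\step{Step 2: the curves.}
Put $a=k^{-1/2}/20$, and pack $[0,1]$ with $\lfloor1/(5a)\rfloor$ consecutive blocks, each made of five intervals of length $a$. Let $\psi:\rb\to\rb$ be the continuous function that is the identity outside the blocks, is constant on the first four intervals of each block, and has slope $5$ on the fifth. Then $-4a\le\psi(t)-t\le0$. Let $\tau$ vanish except on the first four intervals of each block, where it is a translate of the tent $u\mapsto\min\{u,a-u\}$ with the signs $+,-,-,+$. This is the Prouhet--Thue--Morse pattern.

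Let $\theta^*=(\psi(\theta_1),\theta_2,\dots,\theta_{\bar q})$ and $k_0=\lfloor k/(4\bar q)\rfloor$. Both models have the $2\bar qk_0\le k/2$ curves
\[
\tfrac12+\tfrac14\cos(l\theta_i^*/k_0),\qquad\tfrac12+\tfrac14\sin(l\theta_i^*/k_0),\qquad1\le i\le\bar q,\quad1\le l\le k_0 .
\]
The remaining \emph{test labels} have the curve $\frac12+\tau(\theta_1)$ in the first model and $\frac12-\tau(\theta_1)$ in the second. All curves are $\frac54$-Lipschitz with values in $[\frac14,\frac34]$, so they come from the sign link with $g_j=\Phi^{-1}(p_j)$ and $\sigma=1$.

For $|t|\le k_0$ we have $k_0^{-1}\sum_{l\le k_0}(1-\cos(lt/k_0))\ge c\min\{t^2,1\}$. For $|t|\le\pi$ this follows from $1-\cos u\ge2u^2/\pi^2$. For $\pi\le|t|\le k_0$ it follows from $|\sum_l\cos(lt/k_0)|\le1/|\sin(t/(2k_0))|\le0.7k_0$. Moreover, $\|\theta^*-\theta'^*\|\ge\frac45\|\theta-\theta'\|$ whenever $\|\theta-\theta'\|\ge k^{-1/2}$. Part 3 of Condition~\ref{c:k} therefore holds once $k_0\ge2\log k+1$.

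\step{Step 3: agreement on the support.}
The two models differ only where $\tau(\theta_1)\ne0$. Fix $\theta_2,\dots,\theta_{\bar q}$, a block with left endpoint $z$, and $u\in[0,a)$. The four points $\theta_1=z+u+ia$, $i=0,\dots,3$, give the same $\theta^*$. The models differ by exchanging the law of $Y$ at the two outer points with its law at the two inner ones. If $|x_1|\le1$, the density $f_1(\cdot-x_1)$ is affine on $[0,1]$, so the outer pair and the inner pair have the same total density. This proves (i).

\step{Step 4: disagreement outside.}
Let $T$ be the sign of the sum of the test labels, with $\sign(0)=0$, and let $\beta(t)$ be its mean when these labels are independent with success probability $\frac12+t$. The function $\beta$ is odd and nondecreasing, and $\beta(a/4)\ge c$ by the central limit theorem. Since
\[
f_1(t)-f_1(t+a)-f_1(t+2a)+f_1(t+3a)=\int_0^a\!\!\int_0^{2a}f_1''(t+t_1+t_2)\,dt_2\,dt_1 ,
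\]
half the difference between the means of $T$ under $P_x$ and $\tilde P_x$ equals
\[
\sum_{z}\int_0^a\beta(\min\{u,a-u\})\int_0^a\!\!\int_0^{2a}f_1''(z+u+t_1+t_2-x_1)\,dt_2\,dt_1\,du,
\]
where $z$ runs over the left endpoints of the blocks. This is a lower bound on $\TV(P_x,\tilde P_x)$. For $x\in S$ all terms are nonnegative. Choose $b\in(0,1)$ with $x_1\le-1-2b$ on $S$. For the blocks inside $[1-b,1]$, the argument of $f_1''$ stays in a compact subset of $(2,\infty)$. For large $k$ there are at least $b/(10a)$ such blocks, and each contributes at least a constant times $a^3$. The sum is therefore at least $c_S/k$.

\subsection{Proof of Theorem~\ref{thm:finite}}

We show in both cases that
\begin{equation}\label{eq:train}
\E\,\TV(P_X^J,\hat P_X^J)\le C/s,
\end{equation}
where $X\sim\pi$ is a new covariate. This suffices. Given the sample, the true and the fitted laws of the outcome $(J,Y_J)$ are models with squared resolution at most $C/s$, by Lemma~\ref{lem:res}. Their total variation distance at $x$ is $\E_J\TV(P_x^J,\hat P_x^J)$. Theorem~\ref{thm:main} gives $\Rk(v)\le C_\alpha(\Rtr+1/s)^{1-\alpha}$ for this pair, and Jensen's inequality and \eqref{eq:train} give the result.

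\step{Case (i): the energy score.}
Write $1-\sqrt{1-t}=\sum_{l\ge1}a_lt^l$, where $a_l\ge1/(4l^{3/2})$. On $\{-1,1\}^k$,
\[
1-\|y-y'\|/\sqrt{2k}=\sum_{l\ge1}a_l(y\cdot y'/k)^l=\varphi(y)\cdot\varphi(y')
\]
for a map $\varphi$ into the unit sphere of a Hilbert space. With $\mu_x=\int\varphi\,dP_x$, we have $\mathrm{ES}(P_x,y)/\sqrt{2k}=\frac12\|\mu_x-\varphi(y)\|^2$. By \eqref{eq:tail}, $x\mapsto\mu_x$ is $C$-Lipschitz for every model in the class.

Partition the covariate ball into $N\le Ct^{-d}$ cells $S_b$ of diameter at most $t\le1$. Replacing $\mu_x$ by its value at one point of each cell changes the normalized score by at most $Ct$. Let $\E_n$ denote the sample average. For piecewise constant $\mu$ with $\|\mu_x\|\le1$, the empirical and expected normalized scores differ by at most
\[
\sum_{b\le N}\Big(\big|(\E_n-\E)\mathbf 1\{X\in S_b\}\big|+\big\|(\E_n-\E)\mathbf 1\{X\in S_b\}\varphi(Y)\big\|\Big).
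\]
This does not depend on $\mu$, and its mean is at most $2\sum_b\sqrt{\pi(S_b)/n}\le2\sqrt{N/n}$. The excess expected normalized score of $\hat P$ is $\frac12\E_X\|\hat\mu_X-\mu_X\|^2$. Taking $t=n^{-1/(d+2)}$ gives
\[
\E\|\hat\mu_X-\mu_X\|^2\le Cn^{-1/(d+2)} .
\]
Fix $x$. For a set $S$ of labels, let $c_S=\int\prod_{j\in S}y_j\,d(P_x-\hat P_x)$, and let $m_l$ be the average of $c_S^2$ over $|S|=l$. Expanding $(y\cdot y')^l$ and keeping only the tuples of distinct indices yields
\[
\|\hat\mu_x-\mu_x\|^2\ge\sum_{l=1}^ka_l\,\frac{l!}{k^l}\binom kl m_l\ge\sum_{l=1}^ka_le^{-l}m_l .
\]
By the Cauchy--Schwarz inequality and Parseval's identity on $\{-1,1\}^J$,
\[
4\,\E_J\TV(P_x^J,\hat P_x^J)^2\le\E_J\sum_{S\subseteq J}c_S^2=\sum_{l=1}^s\binom sl m_l\le4s^{3/2}(1+e)^s\|\hat\mu_x-\mu_x\|^2 .
\]
The left side of \eqref{eq:train} is thus at most $C2^sn^{-1/(2d+4)}\le C(2/e)^s\le C/s$.

\step{Case (ii): the logarithmic score.}
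We use a bracketing argument in the manner of \citet{WS}. Consider all models with $s$ labels that satisfy parts 1 and 2 of Condition~\ref{c:k}. By \eqref{eq:tail}, there is $R\le C\sqrt s$ with $\P(\|\theta\|>R\mid X=x)\le4^{-s}$ for all of them and all $\|x\|\le r$. Choose a finite net of these models that approximates $W$ to within $s^{-3}$, each curve to within $s^{-3}$ on the ball of radius $R$, and $V$ to within $s^{-2}$ on the ball of radius $R+r$. On that ball, $V$ is $C\sqrt s$-Lipschitz.

The $b$-Lipschitz functions on a ball of radius $R$ in a fixed dimension $l$, uniformly bounded at its center, have $t$-entropy at most $C(1+bR/t)^l+C\log(1+1/t)$ in the supremum norm \citep{KT}. The net can therefore be taken of size $N$ with $\log N\le Cs^{4\bar q+1}$. To each member of the net, whose label probabilities we write as $p_j'(y_j\mid\theta)$, attach the function
\[
u(x,y)=4^{-s}+e^{Cs^{-2}}\,\E'\Big[\prod_{j=1}^s\big(p_j'(y_j\mid\theta)+s^{-3}\big)\ \Big|\ X=x\Big],
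\]
where $\E'$ refers to that member. For $\|x\|\le r$ we have $\sum_yu(x,y)\le1+Cs^{-2}$, and each model $Q$ satisfies $Q_x(y)\le u(x,y)$ for the function $u$ of its approximation. For this $u$, we have $\|\sqrt u-\sqrt{Q_x}\|^2\le Cs^{-2}$, with the Euclidean norm over $y$. Since total variation is at most the Euclidean distance between square roots,
\[
\sum_y\sqrt{uP_x^J}=\frac{1+\sum_yu}2-\frac12\big\|\sqrt u-\sqrt{P_x^J}\big\|^2\le1+Cs^{-2}-\frac14\TV(P_x^J,Q_x)^2 .
\]
For each $J$, put
\[
\Xi_J=\max_u\Big\{\frac12\sum_{i=1}^n\log\frac{u(X_i,Y_{i,J})}{P^J_{X_i}(Y_{i,J})}-n\log\E_X\sum_y\sqrt{u(X,y)P^J_X(y)}\Big\}.
\]
The exponential of each term in the maximum has mean one, so $\E\,\Xi_J\le\log N$. Taking $Q=\hat P^J$ gives
\[
\frac1{2n}\sum_{i=1}^n\log\frac{\hat P^J_{X_i}(Y_{i,J})}{P^J_{X_i}(Y_{i,J})}\le\frac{\Xi_J}n+Cs^{-2}-\frac14\E_X\TV(P_X^J,\hat P_X^J)^2 .
\]
By the definition of $\hat P$, the average of the left side over $J$ is at least $-1/(2n)$. Hence
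\[
\E\,\TV(P_X^J,\hat P_X^J)^2\le C\big(s^{-2}+s^{4\bar q+1}/n\big)\le Cs^{-2},
\]
which proves \eqref{eq:train}.

\end{document}
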